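# A short proof of the variance formula for the estimator of the fractional derivative of a distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borla and Protopopescu estimate the derivative of order $\alpha$ of a distribution function $F$ by a fractional difference of the empirical distribution function. Their main theorem gives the asymptotic variance for $\alpha>1/2$ at any point where $F$ is differentiable. This note gives a short proof under the same two assumptions. The contribution of one observation telescopes, and so does its square. The variance then follows from dominated convergence and one beta integral. The bias and, for $\alpha>1/2$, the mean square error are also derived, under an integrability condition on the characteristic function that is weaker than the smoothness assumed in the original bias theorem.

## 1 Introduction

Estimation by differences of the empirical distribution function goes back to Rosenblatt [6] for the density and to Maltz [3] for derivatives of integer order. Borla and Protopopescu [1] reached real orders $\alpha$ by using Grünwald–Letnikov differences, for which [7] is a general reference. For $\alpha<1/2$, Ostrovsky and Sirota [4] later studied an unbiased estimator with no smoothing parameter.

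The main result of [1] is its Theorem 4, the variance formula, which governs the rate of convergence. The proof given there is the only one I know for non-integer orders. It expands a double series of covariances by Taylor's formula, reduces it to two single series, tests these by Kummer's criterion, and evaluates them by two quoted summation identities.

The proof in Section 4 needs no double series. It squares a telescoping sum before taking expectations, and obtains an exact formula in which the limit can be taken term by term. It also repairs the original argument for $1/2<\alpha<1$, where the double series produced by the Taylor expansion diverges. Section 4 depends only on Section 2. Sections 3, 5 and 6 supply the companion results.

The tools are classical. Reduction to one observation is standard for kernel estimators [5] and is used in [4]. Summing by parts and then dominating a difference quotient is the device behind Fatou's theorem on Poisson–Stieltjes integrals. The constant is the variance of fractionally differenced white noise, and it is evaluated here by the spectral integral used by Hosking [2]. The contribution of this note is their combination through identity (8) below.

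## 2 Nonparametric estimators of the derivatives

Throughout, $X,X_1,\dots,X_n$ are independent with distribution function $F$, and $F_n$ is the empirical distribution function of $X_1,\dots,X_n$. A derivative is said to exist only when it is finite.

For $\alpha>0$ and $l\ge0$, put
$$w_l=(-1)^l\binom{\alpha}{l}=\prod_{j=1}^{l}\Big(1-\frac{\alpha+1}{j}\Big),\qquad t_l=\frac{\alpha}{2}-l .$$
The product formula and the binomial series give
$$w_l=O(l^{-\alpha-1}),\qquad \sum_{l\ge0}w_lz^l=(1-z)^\alpha\quad(|z|\le1),\qquad \sum_{l\ge0}w_l=0. \tag{1}$$
Complex powers take their principal values.

**Definition 1.** For $\delta>0$, set
$$\Delta^\alpha_\delta F(x)=\sum_{l\ge0}w_l\,F(x+t_l\delta).$$
As in [1], the fractional derivative is $F^{(\alpha)}(x)=\lim_{\delta\to0}\delta^{-\alpha}\Delta_\delta^\alpha F(x)$, when this limit exists.

**Definition 2.** The estimator of [1] is
$$\widehat F_n^{(\alpha)}(x,\delta)=\delta^{-\alpha}\Delta^\alpha_\delta F_n(x). \tag{2}$$

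Since $\sum|w_l|<\infty$, its mean is $\delta^{-\alpha}\Delta^\alpha_\delta F(x)$. For integer $\alpha$ the sum is finite, and (2) is Maltz's estimator with $h=\delta/2$.

## 3 Asymptotic bias

The bias is computed in [1] by the Fourier method of Tuan and Gorenflo [9]. The same method is applied here to the increments of $F$, so that every integral converges absolutely. A similar hypothesis appears in [8]. Write $\varphi(s)=E\,e^{-isX}$.

**Theorem 1.** *Let $\alpha>0$ and suppose that*
$$\int_{\mathbb R}|s|^{\alpha+1}|\varphi(s)|\,ds<\infty. \tag{3}$$
*Then $F'$, $F^{(\alpha)}$ and $F^{(\alpha+2)}$ exist at every $x$, and as $\delta\to0$,*
$$E\,\widehat F_n^{(\alpha)}(x,\delta)-F^{(\alpha)}(x)=\frac{\alpha}{24}\,\delta^2F^{(\alpha+2)}(x)+o(\delta^2).$$

Theorem 3 of [1] assumes that $F\in C^{[\alpha]+5}$ has integrable derivatives of orders $1,\dots,[\alpha]+6$. This implies (3), since integration by parts gives $\varphi(s)=O(|s|^{-[\alpha]-3})$.

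*Proof.* As $|\varphi|\le1$, the function $|s|^{\beta-1}\varphi(s)$ is integrable for every $0<\beta\le\alpha+2$. In particular $\varphi$ is integrable. By Fourier inversion, $F\in C^1$ and
$$F(x+u)-F(x)=\frac1{2\pi}\int\frac{e^{isu}-1}{is}\,e^{isx}\varphi(s)\,ds .$$
For $\beta$ in the same range, apply $\Delta_\delta^\beta$ in the variable $u$, at $u=0$. Sum and integral may be exchanged by (1) and the bound $|e^{iv}-1|\le2|v|^\gamma$, with $0<\gamma<\min(1,\beta)$. This gives
$$\delta^{-\beta}\Delta^\beta_\delta F(x)=\frac1{2\pi}\int m_\beta(\delta s)\,(is)^{\beta-1}e^{isx}\varphi(s)\,ds,\qquad m_\beta(v)=\frac{e^{i\beta v/2}(1-e^{-iv})^\beta}{(iv)^\beta}. \tag{4}$$
We have $|m_\beta(v)|\le1$ for all $v\neq0$, and for $0<|v|<2\pi$,
$$m_\beta(v)=\Big(\frac{\sin(v/2)}{v/2}\Big)^\beta=1-\frac{\beta v^2}{24}+O(v^4).$$
Dominated convergence in (4) therefore yields
$$F^{(\beta)}(x)=\frac1{2\pi}\int(is)^{\beta-1}e^{isx}\varphi(s)\,ds .$$
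The quotient $(m_\alpha(v)-1)/v^2$ is bounded and tends to $-\alpha/24$ at $0$. By (3) and dominated convergence again, the bias divided by $\delta^2$ tends to
$$-\frac{\alpha}{24}\cdot\frac1{2\pi}\int s^2(is)^{\alpha-1}e^{isx}\varphi(s)\,ds=\frac{\alpha}{24}F^{(\alpha+2)}(x).\qquad\blacksquare$$

## 4 Asymptotic variance

The next statement is the main theorem of [1]. The distribution need not have a density, and nothing is assumed about $F$ away from $x$.

**Theorem 2.** *Let $\alpha>1/2$ and suppose that $F'(x)$ exists. Then, for every positive sequence $\delta=\delta_n\to0$,*
$$\operatorname{Var}\widehat F_n^{(\alpha)}(x,\delta)=n^{-1}\delta^{1-2\alpha}\,F'(x)\,\frac{\Gamma(2\alpha-1)}{\Gamma(\alpha)^2}+o(n^{-1}\delta^{1-2\alpha}). \tag{5}$$

The further condition $n\delta^{2\alpha-1}\to\infty$ imposed in [1] is not needed.

*Proof.* **An exact formula.** Let $a_l=(-1)^l\binom{\alpha-1}{l}$ and $a_{-1}=0$. The definition of the binomial coefficients gives $a_l=\frac{\alpha-l}{\alpha}w_l$ and $a_{l-1}=-\frac l\alpha w_l$. Hence $a_l=O(l^{-\alpha})$ and
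$$a_l-a_{l-1}=w_l,\qquad c_l:=a_l^2-a_{l-1}^2=\frac2\alpha\,t_l\,w_l^2 . \tag{6}$$

The estimator is the average of $n$ independent copies of $\delta^{-\alpha}Y$, where
$$Y=\sum_{l\ge0}w_l\,\mathbf 1\{X\le x+t_l\delta\}.$$
The indicators equal $1$ exactly for $0\le l\le J$, where $J\ge-1$ is a finite random index. The sum thus telescopes to $Y=a_J$, and telescoping again,
$$Y^2=a_J^2=\sum_{l\ge0}c_l\,\mathbf 1\{X\le x+t_l\delta\}. \tag{7}$$
Both $\sum w_l$ and $\sum c_l$ converge absolutely, with sum $0$. We may therefore take expectations term by term and subtract $F(x)$ from each probability. With $D_l=F(x+t_l\delta)-F(x)$, this gives
$$n\delta^{2\alpha-1}\operatorname{Var}\widehat F_n^{(\alpha)}(x,\delta)=\frac{EY^2-(EY)^2}{\delta}=\sum_{l\ge0}c_l\frac{D_l}{\delta}-\Big(\sum_{l\ge0}w_l\frac{D_l}{\sqrt\delta}\Big)^2. \tag{8}$$

**The limit.** For each $l$ we have $D_l/\delta\to t_lF'(x)$ and $D_l/\sqrt\delta\to0$. Since $F$ is bounded and differentiable at $x$, there is an $M$ such that $|F(x+u)-F(x)|\le M|u|$ for all real $u$. Also $|D_l|\le|D_l|^{1/2}$, because $|D_l|\le1$. So, uniformly in $\delta$,
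$$\Big|c_l\frac{D_l}{\delta}\Big|\le M|c_lt_l|=O(l^{-2\alpha}),\qquad \Big|w_l\frac{D_l}{\sqrt\delta}\Big|\le|w_l|\sqrt{M|t_l|}=O(l^{-\alpha-1/2}).$$
Both bounds are summable because $\alpha>1/2$. By dominated convergence, (8) tends to $F'(x)\sum c_lt_l$.

**The constant.** Since $t_l-t_{l+1}=1$ and $t_la_l^2\to0$, summation by parts gives $\sum c_lt_l=\sum a_l^2$. The $a_l$ are the Taylor coefficients of $(1-z)^{\alpha-1}$. Being square summable, they are the Fourier coefficients of its boundary function. Parseval's identity and Euler's beta integral give
$$\sum_{l\ge0}a_l^2=\frac1{2\pi}\int_0^{2\pi}\Big(2\sin\frac\theta2\Big)^{2\alpha-2}d\theta=\frac{4^{\alpha-1}\,\Gamma(\alpha-\frac12)}{\sqrt\pi\,\Gamma(\alpha)}=\frac{\Gamma(2\alpha-1)}{\Gamma(\alpha)^2}.$$
The last step is the duplication formula $\sqrt\pi\,\Gamma(2z)=2^{2z-1}\Gamma(z)\Gamma(z+\frac12)$ at $z=\alpha-\frac12$. $\blacksquare$

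**Remark.** The proof in [1] passes through $\sum_{i,j}w_iw_j\max(i,j)$. For $1/2<\alpha<1$, every row of this series diverges, since $w_j\sim j^{-\alpha-1}/\Gamma(-\alpha)$. For every non-integer $\alpha$, that proof also sums infinitely many Taylor remainders without a uniform bound. Formula (8) and the two bounds after it remove both difficulties.

## 5 Convergence

Consistency follows from the variance formula without any expansion of the bias.

**Theorem 3.** *Let $\alpha>1/2$ and suppose that $F'(x)$ and $F^{(\alpha)}(x)$ exist. If $\delta_n\to0$ and $n\delta_n^{2\alpha-1}\to\infty$, then $\widehat F_n^{(\alpha)}(x,\delta_n)\to F^{(\alpha)}(x)$ in mean square, and hence in probability.*

*Proof.* The mean tends to $F^{(\alpha)}(x)$ by Definition 1, and the variance tends to $0$ by Theorem 2. $\blacksquare$

Theorem 5 of [1] does not list the condition $\alpha>1/2$ or the existence of $F'(x)$, but its proof uses both through the variance formula.

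## 6 Mean square error and the optimal choice of $\delta_n$

Put
$$A=F'(x)\,\frac{\Gamma(2\alpha-1)}{\Gamma(\alpha)^2},\qquad B=\Big(\frac{\alpha}{24}F^{(\alpha+2)}(x)\Big)^2 .$$

**Theorem 4.** *Let $\alpha>1/2$ and assume (3). As $\delta=\delta_n\to0$,*
$$\operatorname{MSE}\widehat F_n^{(\alpha)}(x,\delta)=A\,n^{-1}\delta^{1-2\alpha}+B\,\delta^4+o(n^{-1}\delta^{1-2\alpha}+\delta^4).$$
*If $A,B>0$, the sum of the two leading terms is smallest at*
$$\delta_n^*=\Big(\frac{(2\alpha-1)A}{4Bn}\Big)^{1/(2\alpha+3)},$$
*and this choice gives a mean square error of order $n^{-4/(2\alpha+3)}$.*

*Proof.* Add the squared bias from Theorem 1 to the variance from Theorem 2. The derivative in $\delta$ of the two leading terms has the sign of $4Bn\delta^{2\alpha+3}-(2\alpha-1)A$, which identifies the minimum. At $\delta_n^*$, each term is a constant multiple of $n^{-4/(2\alpha+3)}$. $\blacksquare$

**Remark.** Theorem 4 corresponds to Theorems 6 and 7 of [1]. The first of these mentions only the existence of the derivatives, but its proof invokes the bias theorem of [1], whose hypotheses imply (3).

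Existence of the derivatives at $x$ alone would not suffice. Take $X\equiv0$, $x=1$ and $\alpha$ not an integer. The estimator is then the constant $\delta^{-\alpha}a_J$ with $J=\lfloor\alpha/2+1/\delta\rfloor$, which tends to $1/\Gamma(1-\alpha)$. Thus $F^{(\alpha)}(1)$ exists, as does $F^{(\alpha+2)}(1)$ for the same reason, and $F'(1)=0$. However, each time $J$ changes, the estimator jumps by $\delta^{-\alpha}|w_J|$, which is of exact order $\delta$. The bias is therefore not $O(\delta^2)$.

## 7 Conclusion

For $\alpha>1/2$, the variance formula of [1] holds at every point where $F$ is differentiable and along every sequence $\delta_n\to0$. The proof rests on the fact that the indicators in the estimator are nested, so the square of their weighted sum is another weighted sum of the same indicators. Under the additional condition (3), the pointwise mean square error follows, and with it the optimal smoothing parameter whenever both leading constants are nonzero.

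## References

[1] A. Borla and C. Protopopescu, *Nonparametric estimation of the fractional derivative of a distribution function*, GREQAM working paper, 2010. (The copy used lacks its title page, and these bibliographic details are from memory.)

[2] J. R. M. Hosking, Fractional differencing, *Biometrika* 68 (1981), 165–176.

[3] C. Maltz, Estimation of the $k$th derivative of a distribution function, *Ann. Statist.* 2 (1974), 359–361.

[4] E. Ostrovsky and L. Sirota, *Well posedness of the problem of estimation fractional derivative for a distribution function*, arXiv:1412.6829, 2014.

[5] E. Parzen, On estimation of a probability density function and mode, *Ann. Math. Statist.* 33 (1962), 1065–1076.

[6] M. Rosenblatt, Remarks on some nonparametric estimates of a density function, *Ann. Math. Statist.* 27 (1956), 832–837.

[7] S. G. Samko, A. A. Kilbas and O. I. Marichev, *Fractional Integrals and Derivatives: Theory and Applications*, Gordon and Breach, 1993.

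[8] W. Tian, H. Zhou and W. Deng, *A class of second order difference approximation for solving space fractional diffusion equations*, arXiv:1201.5949, 2012.

[9] Vu Kim Tuan and R. Gorenflo, Extrapolation to the limit for numerical fractional differentiation, *Z. Angew. Math. Mech.* 75 (1995), 646–648.
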